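# How Large Must a Consistent Twig Query Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a twig query has to be in order to agree with given positive and negative example trees. For samples with $N$ nodes the worst case is $2^{\Theta(\sqrt N)}$, for both Boolean and unary twigs. The upper bound comes from a pruning theorem: a twig that does not match an $n$-node tree can be cut down to $2^{O(\sqrt n)}$ nodes and still not match it. The lower bound needs only two positive examples, both words, one negative tree, and five labels.

The same construction shows that deciding whether a consistent twig exists is PSPACE-complete. Staworko and Wieczorek stated that this problem is NP-complete, which therefore fails unless NP = PSPACE. We prove membership in NP for shallow documents and for twigs with a single axis.

## 1 Introduction

Twig queries are the tree-shaped core of XPath, built from labels, wildcards, and the child and descendant axes. A user who cannot write such a query can still mark documents, or nodes in them, as wanted or unwanted. A learning algorithm then looks for a twig *consistent* with the marks. Staworko and Wieczorek [9] introduced this framework. They gave learning algorithms for positive examples and showed that negative examples make consistency NP-hard.

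Every learning algorithm has to write down its answer, which raises a question about the queries themselves. *If some twig is consistent with a sample, how large can the smallest such twig be?*

It is shown in [9] that the *most specific* consistent twig can be exponentially large. This does not answer the question, because a twig needs only those parts that reject the negative examples.

**Example 1.** The most specific twig for the positive words $r\,a_1b_1\cdots a_nb_n\,c$ and $r\,b_1a_1\cdots b_na_n\,c$ has exponential size [9, Section 6]. If the word $rc$ is added as a negative example, the two-node twig $r/\!/a_1$ is consistent. □

One might expect a polynomial bound. If a twig uses only one of the two axes, one edge per node of a negative example suffices to reject it (Lemma 3.1). Moreover, Theorem 8.1 of [9] states that consistency is in NP for all twigs, by a minimal-witness argument that is omitted there. When the axes are mixed, however, a twig may have to inspect the same part of a document twice.

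**Example 2.** Take the positive words $daabcd$ and $d\#aab\#\#abcd$, and the negative tree
$$d\big(a(\#abcd,\ a(abd,\ babc))\big).$$
The twig $d/\!/a[a/b/\!/d][./\!/a/b/c/\!/d]$ is consistent. At the upper branching $a$ of the negative tree only the first filter fails, and at the lower one only the second. Both fail for the same reason: no $d$ follows the word $babc$. If the missing $d$ is replaced by a complicated condition, this twig has to state the condition twice. □

We show that this doubling can be forced on every consistent twig and repeated $k$ times within a negative tree of size $O(k^2)$. We also show that the quadratic cost is unavoidable. Our contributions are as follows.

1. The smallest twig consistent with a sample of size $N$ has size $2^{\Theta(\sqrt N)}$ in the worst case (Theorems 3.4 and 4.4).
2. Twig consistency is PSPACE-complete, even with one negative example and five labels (Theorem 5.3). So the NP upper bound stated in [9] is false unless NP = PSPACE. It does hold in several restricted settings (Corollary 3.5). The NP-hardness proof of [9] and its results on positive examples are unaffected.
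3. Twigs are not learnable in polynomial time and data from positive and negative examples, even if the learner may share subqueries in its output (Corollary 5.4). In [9], non-learnability was derived from P ≠ NP. Here it needs no assumption.

The lower bounds also apply to the path-subsumption-free twigs, which [9] learns from positive examples.

Section 2 fixes the terminology. Sections 3 and 4 prove the upper and lower bounds on size, and Section 5 treats the consistency problem. Section 6 discusses related work, and Section 7 lists open questions.

## 2 Basic notions

We use the setting of [9], with an infinite set $\Sigma$ of labels.

**Trees.** A *tree* is finite, rooted, unordered, and labeled by $\Sigma$. Its *size* is its number of nodes. We write trees as terms, and we identify a word with the path that has its first letter at the root. A *decorated tree* has one selected node other than the root.

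**Queries.** A *Boolean twig* is a tree labeled by $\Sigma\cup\{\star\}$ in which every edge is a *child edge* ($/$) or a *descendant edge* ($/\!/$). A node labeled $\star$ is a *wildcard*, and the other nodes are *named*. A *unary twig* also has one selecting node other than the root, and it is evaluated on decorated trees. We write $q_x$ for the subtwig of $q$ rooted at $x$.

**Embeddings.** A twig node $x$ *fits* a tree node $u$ if $x$ is a wildcard or has the label of $u$. If $x$ is selecting, we also require $u$ to be selected.

The subtwig $q_x$ *embeds at* $u$ if $x$ fits $u$ and every edge $(x,y)$ *holds at* $u$. A child edge holds if $q_y$ embeds at a child of $u$. A descendant edge holds if $q_y$ embeds at a proper descendant of $u$. Otherwise we say that the subtwig or the edge *fails* at $u$. Choosing witnesses gives a map from twig nodes to tree nodes, called an *embedding*, which need not be injective. A twig embeds *in* a tree if it embeds at the root.

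**Prunings.** A *pruning* of $q$ is its restriction to a nonempty set of nodes closed under taking parents. If $q$ embeds at $u$, then so does every pruning of $q$. Hence a union of prunings fails wherever one of them fails.

**Samples.** A *sample* is a finite set of trees, or of decorated trees, each marked positive or negative. Its size is the sum of their sizes. A twig is *consistent* with the sample if it embeds in all positive examples and in no negative one. We assume that there is a positive example, since otherwise a fresh root label gives a trivial solution. Learnability in polynomial time and data [9, Definition 2] requires, in particular, a polynomial-time algorithm that returns a consistent query of the class whenever one exists.

**Plain twigs.** We call a twig *plain* if it has no wildcards and is path-subsumption-free in the sense of [9]. For a Boolean twig without wildcards, this means that none of its root-to-leaf path queries is contained in a different one. For unary twigs, the definition in [9] restricts only the use of wildcards.

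## 3 Pruning twig queries

Fix a twig $q$ that does not embed in a tree $s$ with $n$ nodes. We look for a small pruning of $q$ that still does not embed in $s$. For now, a pruning of a unary twig may omit the selecting node.

### 3.1 Simple cases

**Lemma 3.1.** *If $s$ has height $h$, then some pruning of $q$ with at most $n2^h$ edges does not embed in $s$. If all edges of $q$ are of the same kind, then $n$ edges suffice.*

*Proof.* Let $g(u)$ be the number of edges needed, in the worst case, to preserve failure at $u$. If the root $x$ of the twig does not fit $u$, no edge is needed. Otherwise some edge $(x,y)$ fails at $u$. Keep this edge, and for each child or proper descendant $u'$ of $u$, as appropriate, keep a pruning of $q_y$ that fails at $u'$. Thus $g(u)\le 1+\sum_{u'}g(u')$.

With child edges only, the sum ranges over children, and the bound $n$ follows. In general, $g$ at the root is at most the number of node sets that contain the root and lie on one branch. This number is at most $n2^h$.

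For descendant edges only, we show by induction that failure at *all* nodes of a subtree of size $n'$ can be preserved with $n'$ edges. Let $u$ be the root of the subtree. If $x$ does not fit $u$, take the union of the prunings for the subtrees of the children of $u$. Otherwise keep an edge $(x,y)$ that fails at $u$, together with the prunings of $q_y$ for those subtrees. The result fails at $u$ and everywhere below it. This second case uses only failure at $u$, so it also gives the lemma. □

### 3.2 Pruning along a spine

Let $T(n)$ be the least number of nodes that suffices for all twigs and all trees of size at most $n$, and put $T(0)=1$.

Let $v_1,\dots,v_m$ be the root-to-leaf path of $s$ that always moves to a child with a largest subtree. We call it the *spine*, and we call the other nodes *side nodes*. The subtree of a side node has at most $\lfloor n/2\rfloor$ nodes. Let $A_i$ be the set of side nodes whose closest ancestor on the spine is $v_i$. The *reach* $r(z)$ of a twig node $z$ is the largest $i$ such that $q_z$ embeds at a node of $A_i$, or $0$ if there is no such $i$.

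**Traces.** Suppose that $q_x$ fails at $v_j$. The *trace from $(x,j)$* is a descending path $x=x_0,x_1,\dots$ in $q$ that follows this failure down the spine. Given that $q_{x_l}$ fails at $v_{j+l}$, we stop if $x_l$ does not fit $v_{j+l}$. Otherwise we append an edge $(x_l,x_{l+1})$ that fails at $v_{j+l}$, and there are three cases.

- It is a child edge and $j+l<m$. Then $q_{x_{l+1}}$ fails at $v_{j+l+1}$, and we continue.
- It is a child edge and $j+l=m$. We stop.
- It is a descendant edge. We stop and call the trace *open*, with *exit* $z=x_{l+1}$ and *end* $p=j+l$.

We call $j$ the *start* of the trace. A trace has at most $n+1$ nodes, and an open trace has $p-j+1$ edges. For an open trace, $q_z$ fails at all proper descendants of $v_p$, so $r(z)<p$. An open trace is *final* if $r(z)\le j$, and *leaking* otherwise.

**Tasks.** A *task* is a pair $(x,i)$ such that $q_x$ fails at $v_j$ for all $j>i$. Every open trace yields the task $(z,p)$.

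We build a tree of tasks. First draw the trace from $(\mathit{root}_q,1)$. If it is open, its task is the root of the task tree, and otherwise there are no tasks. To process a task $(x,i)$, draw the traces from $(x,j)$ for $j=i+1,\dots,m$ in this order, *stopping after the first final trace*. Each open trace drawn gives one child task. Ends increase strictly along branches, so the process terminates.

The *skeleton* is the union of all traces drawn. It is a pruning of $q$. For every skeleton node $x$ and every side node $u$ at which $q_x$ fails, add to the skeleton a pruning of $q_x$ that fails at $u$ and has at most $T(\lfloor n/2\rfloor)$ nodes. The resulting pruning $q'$ has the following property.

> $(*)$ If $x$ is in the skeleton and $q_x$ fails at a side node, then $q'_x$ fails there too.

**Lemma 3.2.** *The pruning $q'$ does not embed in $s$.*

*Proof.* Call a task $(x,i)$ *solved* if $q'_x$ fails at $v_j$ for all $j>i$.

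*Claim. Suppose that the trace from $(x,j)$ was drawn and that, if it is open, its task is solved. Then $q'_x$ fails at $v_j$.*

We show that $q'_{x_l}$ fails at $v_{j+l}$, going backwards along the trace. At the step where the trace stops there are three possibilities. Either $x_l$ does not fit $v_{j+l}$, or it has a child edge while $v_{j+l}$ is a leaf, or it has a descendant edge to the exit $z$. In the last case $q'_z$ fails at the spine nodes below $v_{j+l}$ because the task is solved, and at the side nodes below $v_{j+l}$ by $(*)$. At an earlier step, $q'_{x_{l+1}}$ fails at $v_{j+l+1}$ by induction and at the other children of $v_{j+l}$ by $(*)$. This proves the claim.

We now show that every task $(x,i)$ is solved, by induction from the leaves of the task tree. The claim covers every start for which a trace was drawn. Any other start $j'$ exceeds the start $j$ of a final trace, with exit $z$ and end $p$. An embedding of $q'_x$ at $v_{j'}$ would map $z$ at least $p-j+1$ levels below $v_{j'}$.

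If the image of $z$ is on the spine, it lies below $v_p$. This is impossible because $(z,p)$ is solved. Otherwise the image lies in some $A_\ell$ with $\ell\ge j'>j\ge r(z)$. This is impossible by $(*)$.

Finally, apply the claim to the first trace. □

It remains to count the tasks. Every leaking trace requires a side subtree tall enough to hold the rest of the twig. This requirement is the source of the square root.

**Lemma 3.3.** *The task tree has at most $n^2e^{4\sqrt n}$ nodes.*

*Proof.* A node of the task tree is given by the sequence of open traces leading to it from the root task. Each trace starts after the end of the previous one, so the sequence has length less than $n$.

The sequence is determined by its length and by the set $L$ of starts of its leaking traces. Indeed, suppose that it has reached the task $(x,i)$. If its next trace is leaking, the start of that trace is the least element of $L$ greater than $i$. If its next trace is final, every element of $L$ greater than $i$ exceeds all the starts used in processing $(x,i)$. So $L$ determines the next trace.

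We count the possible sets $L$ of size $K\ge1$. Let the leaking traces have starts $j_\nu$, exits $z_\nu$, and reaches $r_\nu=r(z_\nu)$, for $\nu=1,\dots,K$. Then
$$j_1<r_1<j_2<r_2<\dots<j_K<r_K.$$
Put $\delta_\nu=r_\nu-j_\nu$ and $g_\nu=1+\sum_{\mu>\nu}\delta_\mu$.

The traces of the sequence concatenate to a descending path of $q$, and the $\mu$-th leaking trace has more than $\delta_\mu$ edges. So $q_{z_\nu}$ contains a descending path with at least $g_\nu$ nodes. Since $q_{z_\nu}$ embeds at a node of $A_{r_\nu}$, we obtain
$$|A_{r_\nu}|\ \ge\ g_\nu\ \ge\ K-\nu+1.$$
The sets $A_i$ are disjoint, so their sizes sum to at most $n$. This has two consequences.

- We have $\prod_\nu|A_{r_\nu}|\ge K!$. The sum of $\prod_{i\in I}|A_i|$ over all $K$-element sets $I$ is at most $n^K/K!$. Hence there are at most $n^K/(K!)^2$ choices for $(r_1,\dots,r_K)$.
- The $g_\nu$ are strictly decreasing positive integers with sum at most $n$. There are $\binom nK\le n^K/K!$ ordered $K$-tuples of positive integers with sum at most $n$. Hence there are at most $n^K/(K!)^2$ choices for $(g_1,\dots,g_K)$.

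The $g_\nu$ determine $\delta_2,\dots,\delta_K$, and there are at most $n$ choices for $\delta_1$. Together with the $r_\nu$, these numbers determine $L$. Including the empty set, the number of possible sets $L$ is therefore at most
$$n\sum_{K\ge0}\Big(\frac{(\sqrt n)^{K}}{K!}\Big)^{4}\ \le\ n\,e^{4\sqrt n}.$$
Multiplying by the number of lengths gives the bound. □

**Theorem 3.4.** *A twig that does not embed in an $n$-node tree has a pruning of size at most $\exp(14\sqrt n+O(\log^2n))$ that does not embed in it either. Consequently, every Boolean or unary twig consistent with a sample of size $N$ has a consistent pruning of size $2^{O(\sqrt N)}$.*

*Proof.* Each task draws fewer than $n$ traces, so the skeleton has at most $2n^4e^{4\sqrt n}$ nodes. There are fewer than $n$ side nodes, and therefore
$$T(n)\le 2n^5e^{4\sqrt n}\,T(\lfloor n/2\rfloor).$$
The first statement follows because $4/(1-2^{-1/2})<14$.

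For the second, take the union of one such pruning for each negative example. In the unary case, add the path to the selecting node. This path has at most $N$ nodes because it embeds in a positive example. □

**Corollary 3.5.** *Consistency is in NP for twigs with child edges only, and for twigs with descendant edges only. For arbitrary twigs, it is in NP on samples in which every negative example is a word or has height $O(\log N)$.*

*Proof.* If $s$ is a word, there are no side nodes and every open trace is final. The traces drawn then have distinct starts, so $q'$ has at most $n(n+1)$ nodes. Lemma 3.1 covers the other cases. Taking unions as above gives a consistent twig of polynomial size whenever there is a consistent twig. It can be guessed and then checked in polynomial time. □

## 4 Samples that force large twigs

With a single positive example, that example itself, read as a twig with child edges, is consistent whenever any twig is. We show that two positive examples already force the bound of Theorem 3.4. Twigs are Boolean until Lemma 4.3.

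### 4.1 The sample

Fix $k\ge1$ and declare each *level* $i\in\{1,\dots,k\}$ either *universal* or *existential*. Existential levels will be needed only in Section 5. The positive examples are the words
$$t=(daabc)^k\,d\qquad\text{and}\qquad t'=(d\#aab\#\#abc)^k\,d.$$
For $1\le i\le k+1$, let $w_i=(daabc)^{k+1-i}d$. Thus $w_1=t$.

The negative example $s_1$ is built from the bottom up, starting with the single node $s_{k+1}=\#$. At level $i$, write $W=w_{i+1}$ and let $B$ be $W$ with its first letter replaced by $\#$. Put
$$J=\#abcW,\qquad D=\#(bcW,\ cW,\ W),\qquad E=a(D,\ b(D)),$$
$$R=b\big(a(B,\ b(c(B,\ s_{i+1})))\big),$$
$$s_i=\begin{cases}d\big(J,\ a(D,\ J,\ a(D,\ E,\ R))\big)&\text{if $i$ is universal,}\\[2pt] d\big(J,\ a(D,\ a(D,\ \#(E),\ R))\big)&\text{if $i$ is existential.}\end{cases}$$
We call the upper and lower $a$-nodes in the last display $u_0$ and $u_1$. The table shows the path from the root of $s_i$ to the parent of $s_{i+1}$, with the subtrees attached along it.

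| node on the path | $d$ | $a$ ($u_0$) | $a$ ($u_1$) | $b$ | $a$ | $b$ | $c$ |
|---|---|---|---|---|---|---|---|
| universal level | $J$ | $D,\ J$ | $D,\ E$ | | $B$ | | $B$ |
| existential level | $J$ | $D$ | $D,\ \#(E)$ | | $B$ | | $B$ |

A universal level extends Example 2 with subtrees that rule out every cheaper way of rejecting it. Each level adds $O(k)$ nodes, so $s_1$ has size $O(k^2)$.

### 4.2 Consistent twigs exist

A *strategy* is a nonempty set $X\subseteq\{0,1\}^k$ with the following property. If $\tau$ is a prefix of a word of $X$ and level $|\tau|+1$ is universal, then both $\tau0$ and $\tau1$ are prefixes of words of $X$.

For each such prefix $\tau$ we define a twig $Q_\tau$. If $|\tau|=k$, then $Q_\tau=d$. Otherwise
$$Q_\tau=d/\!/a\,[a/b/\!/Q_{\tau0}]\,[./\!/a/b/c/\!/Q_{\tau1}].$$
We call the two filters *filter 0* and *filter 1*. Filter $\beta$ is omitted if $\tau\beta$ is not a prefix of a word of $X$. Let $Q^X$ be the twig of the empty prefix.

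**Lemma 4.1.** *For every strategy $X$, the twig $Q^X$ is plain, embeds in $t$ and $t'$, and does not embed in $s_1$.*

*Proof.* To embed $Q^X$ in $t$ or $t'$, map the branching $a$ of each level to the first $a$ of the corresponding block. Map filter 0 along the factor $aab$ and filter 1 along the factor $abc$. This also shows that $Q_\tau$ embeds in $w_{|\tau|+1}$.

The root-to-leaf paths of $Q^X$ are $\pi_\sigma=d/\!/\rho_{\sigma_1}/\!/d/\!/\cdots/\!/\rho_{\sigma_k}/\!/d$ for $\sigma\in X$, where $\rho_0=a/a/b$ and $\rho_1=a/\!/a/b/c$. Turn $\pi_\sigma$ into a word by writing $\#$ for each descendant edge. Then $\pi_\sigma$ embeds in this word. An embedding of $\pi_{\sigma'}$ in it must match the $k+1$ letters $d$ in order. Since $\rho_0$ cannot be placed in $\#a\#abc\#$, nor $\rho_1$ in $\#aab\#$, this forces $\sigma'=\sigma$. So $Q^X$ is plain.

Finally, we show by downward induction on $i$ that if $|\tau|=i-1$, then $Q_\tau$ embeds at no node of $s_i$. This is clear for $i=k+1$. Let $i\le k$, suppose that there is an embedding, and let $u$ be the image of the branching $a$.

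Consider a filter $\beta$ that is present. The root of $Q_{\tau\beta}$ is mapped to a $d$-node other than the root of $s_i$. By induction this node is not in $s_{i+1}$. Every root-to-leaf path of $Q_{\tau\beta}$ has as many letters $d$ as $W$, while $B$ has fewer. So the node is the first letter of a copy of $W$ in some $J$ or $D$. The paths from the root of $s_i$ to the parents of these copies read as follows, with $\gamma\in\{\#bc,\ \#c,\ \#\}$.

- At every level: $d\#abc$, $\ da\gamma$, $\ daa\gamma$.
- At a universal level, also: $da\#abc$, $\ daaa\gamma$, $\ daaab\gamma$.
- At an existential level, also: $daa\#a\gamma$, $\ daa\#ab\gamma$.

Filter 0 needs a factor $aab$ that begins at $u$. This occurs only in $daaab\gamma$, with $u=u_1$. Filter 1 needs a factor $abc$ strictly after the $a$-node $u$. This occurs only in $da\#abc$, with $u=u_0$.

At an existential level, therefore, neither filter can be embedded, although at least one is present. At a universal level both are present, and they require different nodes $u$. □

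### 4.3 Consistent twigs are large

A *segment* of a twig is a descending path whose two ends, and no other nodes, are labeled $d$. A node *has the filter $b/c$* if it has a child edge to a $b$-node that has a child edge to a $c$-node. A segment has

- *type 0* if it begins with $d/\!/a/a/b$;
- *type 1* if it begins with $d/\!/a/\!/a$ and its third node has the filter $b/c$. This filter need not lie on the segment.

A path from the root *spells* $\sigma_1\cdots\sigma_j$ if it is a concatenation of segments of types $\sigma_1,\dots,\sigma_j$. A path spells at most one word.

Let $q$ be any twig that embeds in $t$ and $t'$ but not in $s_1$. All examples have root label $d$, so we may assume that $q$ does too. Fix an embedding $\lambda$ of $q$ in $t$. Call $y$ an *$i$-node* if $y$ is labeled $d$, $\lambda(y)$ is the first letter of the suffix $w_i$, and $q_y$ does not embed in $s_i$. The root of $q$ is a 1-node.

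**Lemma 4.2.** *Let $i\le k$. From every $i$-node, a segment of type 0 or 1 leads to an $(i+1)$-node. If level $i$ is universal, there are such segments of both types.*

*Proof.* Since $q$ embeds in $t$, it does not use the label $\#$. In $t'$, every $d$ but the last is followed by $\#$, and every $aa$ is followed by $b\#\#$. This gives two facts.

- **(L1)** A child edge from a $d$-node leads to a wildcard.
- **(L2)** If a child edge joins two $a$-nodes, then every node two or three child edges below the lower one is a wildcard.

Let $y_0$ be an $i$-node. Number the letters of $w_i=daabcW$ from $0$, and give each node of $q_{y_0}$ the *position* of its image under $\lambda$. Positions increase along edges, and they increase by exactly one along child edges.

Every $q_x$ embeds in the suffix of $w_i$ that starts at the position of $x$. If $x$ is a wildcard, then $q_x$ also embeds in this suffix with its first letter replaced by $\#$. The words $J$ and $B$ are these modified suffixes for positions $1$ and $5$. The tree $D$ consists of those for positions $2$, $3$, $4$, glued at the root. We obtain three more facts.

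- **(F1)** At the parent of a copy of $J$, every edge to a wildcard at position 1 holds. So does every descendant edge to a position $\ge2$.
- **(F2)** At the parent of a copy of $D$, every edge to a wildcard at position 2, 3, or 4 holds. So does every descendant edge to a position $\ge3$.
- **(F3)** If $x$ has position 2 and lacks the filter $b/c$, then $q_x$ embeds in $E$.

To see (F3), note that by (F2) all edges from $x$ hold at the root of $E$, except possibly child edges to $b$-nodes $x'$. Every child edge from such an $x'$ leads to a wildcard, so $q_{x'}$ embeds in $b(D)$ by (F2).

*The beginning of the segment.* Some edge $(y_0,y_1)$ fails at the root of $s_i$. By (F1), $y_1$ is an $a$-node at position 1. By (L1), the edge is a descendant edge. So $q_{y_1}$ fails at both $u_0$ and $u_1$.

If the level is universal and type $\beta$ is wanted, let $u=u_\beta$. If the level is existential, let $u=u_0$. Some edge $(y_1,y_2)$ fails at $u$, and by (F2), $y_2$ is an $a$-node at position 2.

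*Case 0: $(y_1,y_2)$ is a child edge.* By (L2), $y_2$ lacks the filter $b/c$, so $q_{y_2}$ embeds in $E$. Hence $u$ is not the parent of $E$, which forces $u=u_0$. Then $q_{y_2}$ fails at $u_1$, so some edge $(y_2,y_3)$ fails at $u_1$. By (F2) it is a child edge to a $b$-node. Thus $y_0y_1y_2y_3$ has the form required for type 0, and $q_{y_3}$ fails at the root of $R$. Put $y=y_3$.

*Case 1: $(y_1,y_2)$ is a descendant edge.* By (F1), $u$ is not the parent of a copy of $J$. So $u=u_1$ if the level is universal. The subtwig $q_{y_2}$ fails at the root of $E$, and hence $y_2$ has the filter $b/c$ by (F3). Thus $y_0y_1y_2$ has the form required for type 1, and $q_{y_2}$ fails at the displayed $a$-node of $R$. Put $y=y_2$.

At a universal level we are therefore in Case $\beta$.

*The end of the segment.* It remains to find an $(i+1)$-node below $y$. The path from $y_0$ to such a node is a segment, since its inner nodes have positions between 1 and 4.

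Suppose that there is none, and let $x$ be a node below $y$. We refer to the nodes displayed in $R=b(a(B,b(c(B,s_{i+1}))))$.

- If $x$ has position greater than 5, then $q_x$ embeds at a node of $B$.
- If $x$ has position 5, then $q_x$ embeds in $B$ when $x$ is a wildcard, and in $s_{i+1}$ when $x$ is named.
- Consequently, $q_x$ embeds at the $c$-node of $R$ if $x$ has position 4, and at the lower $b$-node of $R$ if $x$ has position 3.

In Case 1 it follows that $q_{y_2}$ embeds at the $a$-node of $R$, a contradiction.

In Case 0 it follows that all descendant edges from $y_3$ hold at the root of $R$. By (L2), a child edge from $y_3$ leads to a wildcard $x$, and all child edges from $x$ lead to wildcards at position 5. So $q_x$ embeds at the $a$-node of $R$, which is the parent of a copy of $B$. Hence $q_{y_3}$ embeds at the root of $R$, again a contradiction. □

To pass to unary twigs, let $S^\bullet$ be obtained from a Boolean sample $S$ by adding a selected leaf labeled $\#$ under the root of every example.

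**Lemma 4.3.** *Every unary twig consistent with $S^\bullet$ has a pruning that is a Boolean twig consistent with $S$. If some $Q^X$ is consistent with $S$, then a plain unary twig is consistent with $S^\bullet$.*

*Proof.* Delete from the unary twig all children of the root that are leaves labeled $\#$ or $\star$. Only these nodes can be mapped to a new leaf, so they include the selecting node, and the remainder embeds in the positive examples of $S$. An embedding of the remainder in a negative example of $S$ would extend to the whole twig, by sending the deleted nodes to the new leaf.

For the second statement, give the root of $Q^X$ a selecting child labeled $\#$. No node of $Q^X$ fits the new leaves, so the result is consistent. □

**Theorem 4.4.** *For every $k$ there is a sample of size $O(k^2)$ over five labels, with two positive examples and one negative example, such that a plain twig is consistent with it and every consistent twig has at least $2^k$ leaves. This holds for Boolean and for unary twigs. Hence the worst-case size of a smallest consistent twig, over samples of size at most $N$, is $2^{\Theta(\sqrt N)}$.*

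*Proof.* Make all levels universal and take the examples $t$, $t'$, $s_1$. Lemma 4.1 with $X=\{0,1\}^k$ gives a plain consistent twig.

In any consistent twig, Lemma 4.2 gives for each $\sigma\in\{0,1\}^k$ a path that spells $\sigma$ and ends in a $(k+1)$-node. This node is mapped to the last letter of $t$, so it is a leaf. Different words $\sigma$ give different leaves. Lemma 4.3 gives the unary case, and Theorem 3.4 gives the matching upper bound. □

## 5 Impact on consistency and learning

The *consistency problem* for a class of twigs asks whether some twig of the class is consistent with a given sample.

**Lemma 5.1.** *Consistency is in PSPACE for the class of all Boolean twigs and for the class of all unary twigs.*

*Proof.* Let $\bar v$ be a tuple with one node from each positive example, and let $u$ be a node of a negative example. Write $\mathrm{Sep}(\bar v,u)$ if some Boolean twig embeds at all nodes of $\bar v$ and fails at $u$.

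Twigs that embed at a common node have compatible root labels. Gluing their roots therefore gives a twig that expresses their conjunction, and the empty conjunction is $\star$. It follows that $\mathrm{Sep}(\bar v,u)$ holds exactly when one of the following does.

1. All nodes of $\bar v$ have the same label, and $u$ has a different one.
2. Some tuple $\bar v'$ of children of $\bar v$ satisfies $\mathrm{Sep}(\bar v',u')$ for all children $u'$ of $u$.
3. The same holds with proper descendants in place of children.

This recursion has linear depth, so it can be evaluated in polynomial space. A Boolean sample has a consistent twig exactly when $\mathrm{Sep}$ holds between the tuple of positive roots and each negative root.

For a unary sample, enumerate all paths $x_0,\dots,x_\ell$ of wildcards, with edges of either kind and with $x_\ell$ selecting, together with an embedding in each positive example. These objects have polynomial size. Let $\bar v_j$ be the tuple of images of $x_j$. Accept if, for some choice, every embedding $\mu$ of the path in a negative example satisfies $\mathrm{Sep}(\bar v_j,\mu(x_j))$ for some $j$.

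If we accept, glue at each $x_j$ one witness for every $u$ with $\mathrm{Sep}(\bar v_j,u)$. The result is consistent. Conversely, given a consistent twig, choose the shape of its selecting path and the restrictions of its embeddings. Suppose that some $\mu$ violated the condition. Then each $x_j$, with its label and its subtrees off the path, would embed at $\mu(x_j)$. The twig would thus embed in a negative example. □

For hardness we reduce from the truth of quantified Boolean formulas in prenex conjunctive normal form, which is PSPACE-complete [10]. Let $\Phi$ be such a formula, with variables $\xi_1,\dots,\xi_k$ in order of quantification. Give level $i$ the quantifier of $\xi_i$.

For each clause $C$ we build a tree $t_C$. Start with the *main word* $(daabc)^k$, which is $t$ without its last letter. Below the first $a$ of its $i$-th block, attach

- the word $\#abc\,w_{i+1}$ if $C$ contains $\xi_i$;
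- the word $ab\,w_{i+1}$ if $C$ contains $\neg\xi_i$.

The sample $S_\Phi$ has the positive examples $t$, $t'$, and all $t_C$, and the negative example $s_1$.

**Lemma 5.2.** *Let $C$ be a clause.*

1. *If every word of a strategy $X$ satisfies $C$, then $Q^X$ embeds in $t_C$.*
2. *If a twig embeds in $t_C$ and has a path that spells $\sigma\in\{0,1\}^k$, then $\sigma$ satisfies $C$.*

*Proof.* (1) Let $\tau$ be a prefix of length $i-1$ of a word of $X$, and suppose that $\tau$ makes no literal of $C$ true. Then $i\le k$. We show by downward induction that $Q_\tau$ embeds at the $i$-th $d$ of the main word.

Map the branching $a$ to the first $a$ of block $i$, and consider filter $\beta$. If $\xi_i=\beta$ makes a literal of $C$ true, embed the filter in the word attached for that literal. This is possible because $Q_{\tau\beta}$ embeds in $w_{i+1}$. Otherwise embed the filter along the main word, using the induction hypothesis for $\tau\beta$.

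(2) The path has $k+1$ nodes labeled $d$, and the main word has only $k$. So the path is mapped into a branch that ends with an attached word, say one attached in block $i$. This branch has exactly $k+1$ letters $d$. The $i$-th segment is therefore mapped between its $i$-th and $(i+1)$-st letters $d$.

If the word was attached for $\xi_i$, this part of the branch reads $da\#abcd$. It has no factor $aab$, so $\sigma_i=1$.

If the word was attached for $\neg\xi_i$, this part reads $daabd$. A segment of type 1 would have its third node mapped to the root of $ab\,w_{i+1}$, where the filter $b/c$ fails. So $\sigma_i=0$. □

**Theorem 5.3.** *Consistency is PSPACE-complete for Boolean twigs and for unary twigs. It is PSPACE-hard for every class of Boolean or unary twigs that contains the plain ones, even with one negative example and five labels.*

*Proof.* The sample $S_\Phi$ is computable in polynomial time. If $\Phi$ is true, the plays that follow a winning strategy of the existential player form a strategy $X$ whose words satisfy all clauses. By Lemmas 4.1 and 5.2(1), the plain twig $Q^X$ is consistent with $S_\Phi$.

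Now suppose that $\Phi$ is false and that some twig is consistent with $S_\Phi$. Apply Lemma 4.2 $k$ times, starting at the root. At each universal level, choose the type prescribed by a winning strategy of the universal player, given the types obtained so far. The resulting path spells a valuation that falsifies some clause. This contradicts Lemma 5.2(2).

Lemma 4.3 transfers the reduction to unary twigs, and Lemma 5.1 gives the upper bound. □

The twig $Q^X$ used for Theorem 4.4 becomes small if equal subtwigs are shared in a directed acyclic graph. In general, sharing does not help.

**Corollary 5.4.** *For every $m$ there is a sample of size $O(m^2)$ that has a plain consistent twig, and for which every consistent twig has $2^m$ pairwise inequivalent subtwigs. Hence no class containing the plain Boolean or the plain unary twigs is learnable in polynomial time and data from positive and negative examples, even if the output may share subtwigs.*

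*Proof.* Take $S_\Phi$ for the true formula
$$\Phi=\forall\xi_1\cdots\forall\xi_m\,\exists\xi_{m+1}\cdots\exists\xi_{2m}\ \bigwedge_{i\le m}(\xi_i\leftrightarrow\xi_{m+i}),$$
written with $2m$ clauses of two literals each. Every $t_C$ has size $O(m)$, so the sample has size $O(m^2)$.

Let $q$ be consistent with it. By Lemma 4.2, for each $\tau\in\{0,1\}^m$ some path spells $\tau$ and ends in an $(m+1)$-node $y_\tau$. This path extends to one that spells a word of length $2m$. By Lemma 5.2(2), that word is $\tau\tau$.

Suppose that the subtwigs at $y_\tau$ and $y_{\tau'}$ were equivalent for some $\tau\neq\tau'$. Replacing the latter by the former gives a twig equivalent to $q$ with a path that spells $\tau'\tau$. This contradicts Lemma 5.2(2).

The unary case follows from the proof of Lemma 4.3, which deletes only leaves under the root. On these samples, a polynomial-time algorithm cannot write down a consistent twig. □

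## 6 Related work

The closest work is [9], which supplies the setting, the consistency problem, and its NP-hardness. We borrow two of its ideas. One is to use a positive example for each clause. The other is to pair a tight example with a stretched one, as in its characteristic samples, which build on the match sets of Miklau and Suciu [6]. The reduction in [9] uses trees of constant height. Together with Corollary 3.5, it shows that NP-completeness is the correct classification for such documents.

Large fitting queries are known when the examples are graphs or arbitrary relational structures. Cohen and Weiss [2] classify the problem of learning tree patterns from example graphs, and note that the patterns can be exponentially large. For tree-shaped conjunctive queries over arbitrary instances, fitting is EXPTIME-complete [3], and fitting queries can require doubly exponential size [1]. Our minimal consistent prunings correspond to the critical fittings of [1]. Gortworst, Okulmus, Ortiz, and Turhan [4] prove EXPTIME-completeness over graphs for tree-shaped queries with reachability. The recursion in Lemma 5.1 is the product-and-simulation test familiar from this literature. These results allow examples with cycles or with several paths to a node. Our lower bounds hold for trees, and Theorem 3.4 depends on the examples being trees.

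For tree-shaped inputs without a descendant axis, Jung, Lutz, and Wolter [5] show that verifying a least common subsumer in the description logic $\mathcal{EL}$ is coNP-complete. This parallels the child-only case of Corollary 3.5. Ryzhikov, Wolter, and Zakharyaschev [7] study path queries with "next" and "eventually" over words, where fitting is NP-complete and fitting queries have polynomial size. Our results show what changes when both axes are combined with branching in the query and in the negative example.

The spine in Section 3 is a heavy path, as in Sleator and Tarjan [8].

## 7 Conclusions and future work

The smallest twig consistent with a sample of size $N$ has size $2^{\Theta(\sqrt N)}$ in the worst case, and deciding whether there is one is PSPACE-complete. Superpolynomial size requires at least two positive examples, both axes, and a negative example that branches and has more than logarithmic height. If any of these is missing, a consistent twig of polynomial size exists whenever any consistent twig does.

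We have not determined the constant in the exponent, and our upper and lower constants are far apart. It would also be useful to know how the bounds change under a schema. Documents of a fixed nonrecursive DTD have bounded height and are covered by Corollary 3.5, but we do not know which recursive schemas admit the construction of Section 4.
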